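\documentclass[a4paper,11pt]{scrartcl}

\usepackage[USenglish]{babel}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,paralist,cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\dd}{\,\textup{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}_\omega}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\Copt}{C_{\mathrm{opt}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
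\newtheorem{rem}[thm]{Remark}

\newenvironment{prf}{\par\noindent\textbf{Proof:}}{\hspace*{\fill}$\square$\par\medskip}

\begin{document}
\title{Lyapunov potentials characterize boundary null controllability of multi-dimensional hyperbolic systems in generic H\"older media}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Herty and Thein stabilize a linear symmetric hyperbolic system from the boundary by means of a Lyapunov potential, a weight that solves a linear matrix inequality. We prove a converse. Let the Jacobians and the source term be smooth, with Jacobians that are not all proportional at almost every point. Let the matrix in front of the time derivative be Baire generic in a little H\"older space. Then the system is null controllable from the boundary, in the class of weak solutions, if and only if it has a bounded Lyapunov potential, and the minimal control time is the least oscillation of such a potential. For energy conserving systems the same condition is equivalent to exponential stabilizability. For generic strictly hyperbolic subsonic systems with no identically vanishing speed we also determine the optimal decay rate. The results hold for every modulus of continuity weaker than Lipschitz, and the characterization fails in the Lipschitz class. We apply them to the barotropic Euler equations.
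\end{abstract}

\section{Introduction}
Boundary control of hyperbolic balance laws in one space dimension is a mature subject. We refer to \cite{BC} for Lyapunov methods and to \cite{HO} for minimal control times. In several dimensions, Herty and Thein \cite{HT} considered general symmetric systems with Jacobians $A^{(k)}$. They showed that an $L^2$ norm with weight $e^\mu$ decays exponentially under a dissipative boundary feedback if $\mu$ is a \emph{feasible Lyapunov potential}, that is, if it solves the linear matrix inequality (LMI)
\begin{equation}\label{eq:HT}
C\,\Id+\sum_{k=1}^d\partial_k\mu(x)A^{(k)}(x)\le0
\end{equation}
with a large enough $C>0$. A variant of \eqref{eq:HT} that includes the source term covers the relaxation systems of \cite{YY}, see \cite{HT2}, and an inequality of the same type underlies the quasilinear result \cite{Yang}. Li, L\"u, Wang and Yang \cite{LLWY} deduced from \eqref{eq:HT} exact controllability in any time larger than $(\max\mu-\min\mu)/C$, also for stochastic systems. They noted that this time is optimal for a scalar equation with constant velocity.

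All of these are sufficient conditions, and the classification of the systems that have a potential is left open in \cite{HT}. The condition is restrictive. For the Euler equations it requires a supersonic flow, and it fails for the wave equation \cite[Remark 2.1]{LLWY}. Yet waves in a smooth medium are controllable as soon as all rays reach the control region \cite{BLR}, and this extends to $C^1$ metrics \cite{BDL}. It is therefore tempting to regard \eqref{eq:HT} as an artifact of the Lyapunov method. We show that below Lipschitz regularity it is, generically, the exact condition.

The closest earlier work concerns the wave equation with rough coefficients. Following \cite{ABR}, Castro and Zuazua \cite{CZ} constructed H\"older continuous densities for which observability fails, and Fanelli and Zuazua \cite{FZ} studied the regularity threshold in one dimension. The use of small resonant oscillations of a coefficient goes back to \cite{CDS}. Ghisi and Gobbino \cite{GG} showed how Baire's theorem turns constructions of this kind into generic statements. These works exhibit a pathology for particular equations. Our question is which systems are immune to it, and what control time and decay rate remain.

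In this work we keep a positive definite matrix $E(x)$, the \emph{medium}, in front of the time derivative. The other coefficients are smooth and fixed. Their only restriction is that at almost every point the $A^{(k)}$ are not all proportional; in particular, the characteristics may have arbitrary multiplicities. Potentials are allowed to be bounded and measurable. For generic $E$ in a little H\"older space we prove that the system is null controllable exactly when a potential exists. In that case no control is faster than setting the incoming characteristic variables to zero. If there is no potential and the energy is conserved, then no boundary control of any kind gives exponential decay. For generic strictly hyperbolic subsonic systems with no identically vanishing speed we also find the optimal decay rate. Up to uncontrollable eigenvalues, it is the value of the LMI with source term, imposed only on eigenvectors of the pencil matrix.

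The proof has two parts. First, a potential exists if and only if influence curves, in the sense of \cite{JMR}, leave the domain in bounded time. This is close to known results on time functions for cone fields \cite{Sul,FS}. Influence curves are far more numerous than rays: they may turn, stop and cross themselves. The second and main part shows that an arbitrarily small change of the medium steers a wave packet along such a curve. We approximate the curve by a broken ray and put a weak grating at each corner, which transfers almost all of the energy to the next segment. The physical ideas are Bragg coupling \cite{Kog} and adiabatic passage \cite{Kato}. Unwanted resonances are excluded by the curvature of a generic slowness surface.

The results are stated in Section \ref{sec:results} and proved in Sections \ref{sec:geom}--\ref{sec:rate}. Section \ref{sec:app} treats the barotropic Euler equations and shows that the regularity threshold is sharp.

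\section{Controllability and Stabilizability of Multi-Dimensional Linear Hyperbolic Balance Laws}\label{sec:results}
Let $\Omega\subset\R^d$ be a bounded Lipschitz domain with outer normal $\nu$. We study
\begin{equation}\label{eq:sys}
E(x)\partial_tw+\sum_{k=1}^dA^{(k)}(x)\partial_kw+B(x)w=0\quad\text{in }(0,\infty)\times\Omega .
\end{equation}
The real $n\times n$ matrices $A^{(k)}$ and $B$ are smooth on $\Ob$, and the $A^{(k)}$ are symmetric. A \emph{medium} is a continuous, symmetric, positive definite matrix function $E$ on $\Ob$. We write $\|w\|_E^2=\int_\Omega\bar w^TEw\dd x$ and
\[
A(x,\xi)=\sum_{k=1}^d\xi_kA^{(k)}(x),\qquad \cR=\sum_{k=1}^d\partial_kA^{(k)}-B-B^T .
\]
For a smooth weight $\mu(x)$, regular solutions satisfy
\begin{equation}\label{eq:energy}
\partial_t\big(e^\mu w^TEw\big)+\sum_{k=1}^d\partial_k\big(e^\mu w^TA^{(k)}w\big)=e^\mu w^T\big(\cR+A(x,\nabla\mu)\big)w .
\end{equation}
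The system is \emph{energy conserving} if $\cR=0$. In general, the strongest damping present in the system is
\[
C_0(E)=\min\{C\in\R\mid-\cR\le CE\text{ on }\Ob\}.
\]
Our main hypothesis says that the system is genuinely multi-dimensional:
\begin{equation}\label{H}
\text{for a.e. }x\in\Omega,\quad\dim\operatorname{span}\{A^{(1)}(x),\dots,A^{(d)}(x)\}\ge2.\tag{H}
\end{equation}
It forces $d,n\ge2$. We next fix notions of control that do not depend on how the boundary is actuated.

\begin{defi}
A \emph{trajectory} is a weakly continuous map $w:[0,\infty)\to L^2(\Omega)^n$ that solves \eqref{eq:sys} in the sense of distributions. The system is \emph{null controllable in time $T$} if every $w_0\in L^2(\Omega)^n$ is the initial value of a trajectory that vanishes for $t\ge T$. It is \emph{stabilizable with rate $C\in\R$} if every $w_0$ is the initial value of a trajectory with $\sup_te^{Ct}\|w(t)\|_E^2<\infty$. We denote by $T_{\min}(E)$ the infimum of these times and by $\Copt(E)$ the supremum of these rates.
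\end{defi}

Here and below $\inf\emptyset=\infty$. No boundary condition is imposed on a trajectory. Our negative results therefore apply to all open loop controls and to all feedback laws, whether static or dynamic, linear or nonlinear. In the positive results the control is the boundary trace of the trajectory, and we do not claim that this trace is square integrable.

\begin{defi}
A \emph{Lyapunov potential} is a function $\mu\in L^\infty(\Omega)$ such that, for every $r\in\R^n$,
\[
r^T\big(E+A(x,\nabla\mu)\big)r\le0\quad\text{in }\mathcal D'(\Omega).
\]
We let $T_*(E)$ be the infimum of $\osc\mu=\operatorname{ess\,sup}\mu-\operatorname{ess\,inf}\mu$ over all Lyapunov potentials.
\end{defi}

If $E\le\theta E'$ with a constant $\theta$, then $T_*(E)\le\theta T_*(E')$. So the existence of a potential does not depend on the medium, and $T_*$ is continuous under uniform convergence. A multiple of a feasible potential in the sense of \cite{HT} is a Lyapunov potential. Conversely, a Lyapunov potential can be replaced by a smooth one on each compact subset of $\Omega$, see \eqref{eq:smoothpot}.

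For a positive semidefinite matrix $\Pi\ne0$ and a vector $r\in\R^n\setminus\{0\}$ we define velocities and a rate of energy gain by
\[
v(x,\Pi)=\Big(\frac{\tr(\Pi A^{(k)}(x))}{\tr(\Pi E(x))}\Big)_{k=1}^d,\qquad v(x,r)=v(x,rr^T),\qquad g(x,r)=\frac{r^T\cR(x)r}{r^TE(x)r}.
\]
An \emph{influence curve} of duration $T$ is a solution $x:[0,T]\to\Omega$ of $\dot x=v(x,\Pi(t))$ with piecewise constant $\Pi(t)$. The first theorem classifies the systems that have a potential.

\begin{thm}\label{thm:geom}
For every medium $E$, the number $T_*(E)$ is the supremum of the durations of influence curves. Suppose that it is finite. Then it is attained by a potential, and \eqref{eq:sys} is null controllable in time $T_*(E)$. Moreover, every solution in $C^1([0,\infty);L^2)\cap C([0,\infty);H^1)$ with $w^TA(x,\nu)w\ge0$ on $\partial\Omega$ vanishes for $t\ge T_*(E)$.
\end{thm}

The boundary inequality holds in particular if the incoming characteristic variables are zero.

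Fix a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ with
\begin{equation}\label{eq:omega}
\omega(s)/s\to\infty\quad\text{as }s\to0 .
\end{equation}
Consider the closure of the smooth symmetric matrix functions on $\Ob$ in the norm $\sup|E|+\sup_{x\ne y}|E(x)-E(y)|/\omega(|x-y|)$. The media form an open subset $\cE$ of this Banach space. For $\omega=1$ we get all media, and for $\omega(s)=s^\alpha$ with $0<\alpha<1$ we get the little H\"older media. A property holds for \emph{generic} $E$ if it holds on a countable intersection of open dense sets. Our main result is the following.

\begin{thm}\label{thm:main}
Assume \eqref{H}. For generic $E\in\cE$ we have
\[
T_{\min}(E)=T_*(E),
\]
and the following statements are equivalent.
\begin{compactenum}[(a)]
\item There is a Lyapunov potential.
\item System \eqref{eq:sys} is null controllable in some finite time.
\item System \eqref{eq:sys} is stabilizable with some rate $C>C_0(E)$.
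\end{compactenum}
If the system is energy conserving, then (c) is exponential stabilizability.
\end{thm}

Without a potential, decay can only come from the source term. To measure it, let $\Lambda_E(x)$ be the set of all real eigenvectors of the matrices $E(x)^{-1}A(x,\xi)$ with $\xi\in\R^d\setminus\{0\}$. For compact $K\subset\Ob$ let $C_K(E)$ be the supremum of all $C$ for which some $\mu\in C^1(\R^d)$ satisfies
\begin{equation}\label{eq:pol}
r^T\big(CE+\cR+A(x,\nabla\mu)\big)r\le0\qquad\text{for all }x\in K,\ r\in\Lambda_E(x).
\end{equation}
With $\R^n$ in place of $\Lambda_E(x)$ this is the LMI with source term from \cite{HT}. We also need the test of Fattorini \cite{Fat}. Let $C_F(E)$ be the infimum of $-2\re s$ over all $s\in\mathbb C$ for which
\begin{equation}\label{eq:fat}
sEz=\sum_{k=1}^d\partial_k(A^{(k)}z)-B^Tz\quad\text{in }\mathcal D'(\R^d)
\end{equation}
has a nonzero solution $z\in L^2(\R^d;\mathbb C^n)$ that vanishes outside $\Omega$. Thus $C_F=\infty$ whenever unique continuation holds.

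A medium is \emph{strictly hyperbolic} if $E^{-1}A(x,\xi)$ has $n$ distinct eigenvalues for all $x\in\Ob$ and $\xi\ne0$. This is an open condition. The system is \emph{subsonic} if $A(x,\xi)$ has a positive eigenvalue for all $x\in\Ob$ and $\xi\neq0$. Finally, we set
\[
Z=\{x\in\Omega\mid\det A(x,\xi)=0\text{ for all }\xi\}.
\]

\begin{thm}\label{thm:rate}
(i) For every medium, $\min\{C_{\Ob}(E),C_F(E)\}\le\Copt(E)\le C_F(E)$.

(ii) Assume \eqref{H} and $Z=\emptyset$. For generic $E$ among the strictly hyperbolic media in $\cE$ we have $\Copt(E)\le C_K(E)$ for every compact $K\subset\Omega$. If the system is also subsonic, then for these $E$
\[
\Copt(E)=\min\{C_{\Ob}(E),C_F(E)\}.
\]
\end{thm}

\section{Proof of Theorem \ref{thm:geom}}\label{sec:geom}
\subsection{Constructing the Potential}
We use a standard dynamic programming argument, in a form that will also serve in Section \ref{sec:rate}.

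\begin{lem}\label{lem:value}
Let $v(\cdot,\kappa):\Omega\to\R^d$ and $f(\cdot,\kappa):\Omega\to\R$ be bounded and Lipschitz, uniformly in a parameter $\kappa$. Suppose that $\int_0^Tf(x,\kappa)\dd t\le M$ for all $T\ge0$ and all solutions $x:[0,T]\to\Omega$ of $\dot x=v(x,\kappa(t))$ with piecewise constant $\kappa(t)$. Then for every compact $K\subset\Omega$ and every $\eps>0$ there is $u\in C_c^\infty(\Omega)$ with $0\le u\le M$ and $f+v\cdot\nabla u\le2\eps$ on $K$ for all $\kappa$.
\end{lem}
\begin{prf}
Take $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ near $K$. Define
\[
u_0(y)=\sup\int_0^T(\chi f-\eps)\dd t,
\]
where the supremum runs over $T\ge0$ and the solutions of $\dot x=\chi(x)v(x,\kappa(t))$, $x(0)=y$. The change of time $\dd s=\chi\dd t$ gives $\int\chi f\dd t\le M$. Hence $0\le u_0\le M$, and only times $T\le M/\eps$ matter. By Gronwall's lemma $u_0$ is Lipschitz. It vanishes where $\chi=0$. For constant $\kappa$, concatenation gives $u_0(y)\ge\int_0^h(\chi f-\eps)\dd t+u_0(x(h))$. Therefore $f+v\cdot\nabla u_0\le\eps$ at the points of differentiability near $K$. A fine mollification of $u_0$ has the required properties.
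\end{prf}

Let $D(E)$ be the supremum of the durations of influence curves. A change of medium only reparametrizes these curves, and $E\le\theta E'$ implies $D(E)\le\theta D(E')$. Suppose that $D(E)<\infty$. Apply Lemma \ref{lem:value} with $\kappa=\Pi$ and $f=1$ to a smooth medium $E'\ge E$ close to $E$, and divide $u$ by $1-2\eps$. For any compact sets $K_l\subset\Omega$ we obtain $\mu_l\in C_c^\infty(\Omega)$ with
\begin{equation}\label{eq:smoothpot}
0\le\mu_l\le D(E)+1/l,\qquad E+A(x,\nabla\mu_l)\le0\quad\text{on }K_l .
\end{equation}
If the $K_l$ exhaust $\Omega$, then a weak-$*$ limit point of $(\mu_l)$ is a potential with oscillation at most $D(E)$.

For the inequality $D\le T_*$ we may assume by continuity that $E$ is smooth. A potential $\mu$ then satisfies $v(\cdot,\Pi)\cdot\nabla\mu\le-1$ in $\mathcal D'(\Omega)$ for every $\Pi$. Given an influence curve of duration $T$, solve $\partial_t\theta+\dv(\theta v(\cdot,\Pi(t)))=0$, starting from a smooth probability density supported close to $x(0)$. The support of $\theta(t)$ stays in $\Omega$ for $t\le T$, and $\frac{\textup d}{\textup dt}\int\mu\theta\dd x\le-1$. Thus $T\le\osc\mu$. This proves that $D=T_*$ and that the infimum is attained.

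\subsection{Extinction in Finite Time}\label{sec:ext}
We regard $\Ob$ as a subset of a large flat torus $\T$ and extend the coefficients, keeping their regularity, symmetry and positivity. Let $\cR\le c_0E$ on $\T$. Both remaining claims follow, by letting $C\to\infty$, from the estimate
\begin{equation}\label{eq:ext}
\|w(t)\|_E^2\le e^{c_0t+C(T_*-t)}\|w(0)\|_E^2\qquad\text{for all }C\ge0 .
\end{equation}

First let $w$ be a regular solution as in the theorem. Its flux $F=(w^TA^{(k)}w)_k$ is continuous in time with values in $W^{1,1}(\Omega)$, and $F\cdot\nu\ge0$. In a chart where $\Omega=\{x_d>h(x')\}$ consider the cutoff $\zeta(l(x_d-h(x')))$, where $\zeta$ increases smoothly from $0$ to $1$ on $[1,2]$. Its gradient is a nonpositive multiple of $\nu(x',h(x'))$, has size $O(l)$, and lives in a layer of width $O(1/l)$. A partition of unity therefore gives Lipschitz cutoffs $\zeta_l\to1$, with compact supports $K_l\subset\Omega$, such that $\int_0^t\!\int_\Omega(F\cdot\nabla\zeta_l)_+\to0$. Multiply \eqref{eq:energy} with $\mu=C\mu_l$ by $\zeta_l$ and integrate. By \eqref{eq:smoothpot}, Gronwall's lemma gives \eqref{eq:ext} as $l\to\infty$.

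For general $w_0\in L^2$ we use a strongly absorbing exterior, in the spirit of \cite{BR}. By Friedrichs' lemma \cite{Fri}, the operator $\sum_k(A^{(k)}\partial_k+\frac12\partial_kA^{(k)})$ is essentially skew-adjoint on $C^\infty(\T)$. So for any bounded measurable $B$ the system generates a group on $L^2(\T)$, and the integrated form of \eqref{eq:energy} holds for $C^1$ weights. Let $w_l$ be the solution on $\T$ with initial value $w_0$, extended by zero, and with $B$ replaced by $B+\alpha_l\mathbf 1_{\T\setminus K_l}E$. Choose $\alpha_l\ge0$ so large that $l(E+A(x,\nabla\mu_l))\le2\alpha_lE$ on $\T$. The weight $C\mu_l$ then gives \eqref{eq:ext} for $w_l$ and $0\le C\le l$, with $T_*+1/l$ in place of $T_*$. For each test function $\varphi$ in $\Omega$, the equation makes the functions $t\mapsto\int w_l^TE\varphi\dd x$ equicontinuous. Hence a subsequence converges weakly in $L^2(\Omega)$ at every time. The limit is a trajectory that starts at $w_0$ and satisfies \eqref{eq:ext}. This completes the proof of Theorem \ref{thm:geom}.\hfill$\square$

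\section{Proof of Theorem \ref{thm:main}}\label{sec:main}
We bound trajectories from below by testing them against approximate solutions of the adjoint equation. Put
\[
P_Ez=E\partial_tz+\sum_{k=1}^d\partial_k(A^{(k)}z)-B^Tz .
\]
Every trajectory $w$ and every $z\in C_c^\infty([0,T]\times\Omega;\mathbb C^n)$ satisfy
\begin{equation}\label{eq:dual}
\int_\Omega w^TEz\dd x\,\Big|_{t=0}^{t=T}=\int_0^T\!\!\int_\Omega w^TP_Ez\dd x\dd t .
\end{equation}
The control does not appear here, because $z$ vanishes near the boundary. We first replace influence curves by broken rays, then construct $z$ along a broken ray, and finally apply Baire's theorem.

\subsection{Approximation by Broken Rays}
In this subsection $E$ is smooth. The simple part of the slowness surface at $x$ is
\[
\Sigma(x)=\{\xi\in\R^d\mid\dim\ker(E(x)-A(x,\xi))=1\}.
\]
For $\xi\in\Sigma(x)$ let $r$ span this kernel, and write $v_\xi=v(x,r)$ and $g_\xi=g(x,r)$. Locally $\Sigma(x)$ is the level set $\{\lambda=1\}$ of a simple eigenvalue $\lambda(x,\xi)$ of $E^{-1}A(x,\xi)$. We have $\nabla_\xi\lambda=v_\xi$ and $\xi\cdot v_\xi=1$. So $\Sigma(x)$ is a real analytic hypersurface with normal $v_\xi$.

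We call $E$ \emph{curved} if, for almost every $x$, no nonempty open subset of $\Sigma(x)$ lies in a hyperplane. We call a point $x$ \emph{regular} if $E^{-1}A(x,\xi)$ has $n$ distinct nonzero eigenvalues for some $\xi$. Regular points form an open set. At such a point the property holds for a dense set of $\xi$, since it says that a polynomial in $\xi$ does not vanish. The next lemma is the place where \eqref{H} is used. It is proved in Appendix \ref{sec:appendix}.

\begin{lem}\label{lem:generic}
Assume \eqref{H} and let $E$ be a smooth medium. For almost every small constant symmetric matrix $N$ the medium $E+N$ is curved. Given an influence curve in $\Omega\setminus Z$, for almost every small $N$ all its points are regular for $E+N$.
\end{lem}

A \emph{phase} on an open set $U\subset\Omega$ is a member $\phi$ of a smooth family of real functions $\phi(\cdot,p)$ on $U$, with $p$ in an open subset of $\R^{d-1}$, such that $p\mapsto\nabla_x\phi(x,p)$ is a local diffeomorphism into $\Sigma(x)$ for every $x\in U$. We write $v_\phi(x)$ and $g_\phi(x)$ for $v_\xi$ and $g_\xi$ at $\xi=\nabla\phi(x)$.

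Every $\xi_0\in\Sigma(x_0)$ is the gradient at $x_0$ of a phase. Indeed, solve the noncharacteristic Cauchy problem $\lambda(x,\nabla\phi)=1$ with data $(\xi_0+p)\cdot(x-x_0)$ on the hyperplane $x_0+v_{\xi_0}^\perp$, for small $p\in v_{\xi_0}^\perp$. The map $p\mapsto\nabla_x\phi$ has rank $d-1$ at $x_0$, and hence nearby.

A \emph{broken ray} of duration $T$ consists of times $0=t_0<\dots<t_J=T$, phases $\phi_j$ on sets $U_j$, and a continuous curve $x(t)$. On $[t_{j-1},t_j]$ the curve lies in $U_j$ and solves $\dot x=v_j(x)$, where $v_j=v_{\phi_j}$. Its \emph{corners} are the points $x_j=x(t_j)$ with $0<j<J$. With $g_j=g_{\phi_j}$, its \emph{gain} is
\[
G=\sum_{j=1}^J\int_{t_{j-1}}^{t_j}g_j(x(t))\dd t .
\]
The curve may intersect itself.

For Section \ref{sec:rate} we need a second class of curves. If $E$ is strictly hyperbolic and $\kappa=(j,\xi)\in\{1,\dots,n\}\times\mathbb S^{d-1}$, let $v(x,\kappa)$ and $g(x,\kappa)$ be the values of $v$ and $g$ at the $j$-th eigenvector of $E^{-1}A(x,\xi)$. For smooth $E$ they are smooth in $(x,\xi)$.

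\begin{lem}\label{lem:track}
(a) If an influence curve $\bar x$ of duration $T$ consists of regular points, then there is a broken ray of duration $T$.

(b) Let $E$ be strictly hyperbolic and $Z=\emptyset$. Let $\bar x:[0,T]\to\Omega$ solve $\dot{\bar x}=v(\bar x,\kappa(t))$ with piecewise constant $\kappa(t)$. Then there are broken rays of duration $T$ with gain arbitrarily close to $\int_0^Tg(\bar x,\kappa)\dd t$.
\end{lem}
\begin{prf}
In case (a) let $\kappa=\Pi$ and $F=v$. In case (b) let $F=(v,g)$. Let $Q\subset\Omega$ be a compact neighborhood of the curve that consists of regular points. For all $x\in Q$ and all vectors $e$ we claim that
\begin{equation}\label{eq:support}
\sup_\kappa e\cdot F(x,\kappa)\le\sup_{\xi\in\Sigma(x)}e\cdot F_\xi .
\end{equation}
In case (a) the left side is the largest eigenvalue $\lambda$ of $E^{-1}A(x,e)$. For a dense set of $e$ it is simple and nonzero. Then $\xi=e/\lambda$ lies in $\Sigma(x)$ and $e\cdot v_\xi=\lambda$. Both sides of \eqref{eq:support} are continuous in $e$, so the claim follows. In case (b) the eigenvalue belonging to $\kappa$ is nonzero for a dense set of $\kappa$, and for these $\kappa$ the vector $F(x,\kappa)$ is one of the $F_\xi$.

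Fix $\eps>0$. By \eqref{eq:support} and compactness there are finitely many phases and a $\delta>0$ with the following property. For every $x\in Q$ and every $e$, one of these phases is defined near the closed $\delta$-ball around $x$ and satisfies
\begin{equation}\label{eq:aim}
e\cdot F_\phi(x)\ge\sup_\kappa e\cdot F(x,\kappa)-\eps|e| .
\end{equation}
After shrinking their domains we may assume that the $F_\phi$ have bounded derivatives.

We now use extremal aiming \cite{KS}. Let $\bar y=\bar x$ in case (a) and $\bar y=(\bar x,\int_0^tg)$ in case (b), and define $y$ in the same way from the broken ray under construction. Put $t_j=jT/J$ and $x(0)=\bar x(0)$. On $[t_{j-1},t_j]$ use a phase that satisfies \eqref{eq:aim} at $x(t_{j-1})$ with $e=(\bar y-y)(t_{j-1})$. As long as $x(t)\in Q$, the function $\Delta=|\bar y-y|^2$ obeys
\begin{align*}
\dot\Delta&=2(\bar y-y)\cdot\big(F(\bar x,\kappa)-F(x,\kappa)\big)+2(\bar y-y)\cdot\big(F(x,\kappa)-F_{\phi_j}(x)\big)\\
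&\le(2L+1)\Delta+\eps^2+c_\eps/J .
\end{align*}
Here $L$ is a Lipschitz constant of the $F(\cdot,\kappa)$, and it does not depend on $\eps$. Taking first $\eps$ small and then $J$ large makes $\Delta$ uniformly small. In particular the broken ray stays in $Q$ up to time $T$.
\end{prf}

A grating at the corner $x_j$ will oscillate with the phase $\phi_j-\phi_{j+1}$. Besides the intended conversion it creates waves with the phases
\begin{equation}\label{eq:Phi}
\Phi=\phi_m+\phi_j-\phi_{j+1}\quad(m\ne j+1),\qquad\Phi=\phi_m-\phi_j+\phi_{j+1}\quad(m\ne j).
\end{equation}
We call a broken ray \emph{nonresonant} if two conditions hold at every corner $x_j$. The vectors $v_j$ and $v_{j+1}$ are linearly independent, and $E-A(x_j,\nabla\Phi)$ is invertible for all $\Phi$ in \eqref{eq:Phi} with $x_j\in U_m$.

\begin{lem}\label{lem:nonres}
If $E$ is curved, every broken ray can be replaced by a nonresonant one with the same duration and arbitrarily close gain.
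\end{lem}
\begin{prf}
Fix $x$ such that $\Sigma(x)$ has no flat piece, and let $\xi_1,\xi_2,\xi_3$ each range over a connected component of $\Sigma(x)$. The analytic function $v_{\xi_1}\wedge v_{\xi_2}$ is not identically zero, since the normal direction is not constant. Where it is nonzero, the two tangent spaces span $\R^d$. There the maps $(\xi_1,\xi_2)\mapsto2\xi_1-\xi_2$ and $(\xi_1,\xi_2,\xi_3)\mapsto\xi_3+\xi_1-\xi_2$ are submersions. The polynomial $q(\xi)=\det(E-A(x,\xi))$ satisfies $q(0)\ne0$. Hence none of the analytic functions
\[
v_{\xi_1}\wedge v_{\xi_2},\qquad q(2\xi_1-\xi_2),\qquad q(\xi_3+\xi_1-\xi_2)
\]
vanishes identically, and their zero sets are null.

Let each $\phi_j$ vary in its family, with independent parameters $p_1,\dots,p_J$. By Fubini's theorem, for almost every $(p_1,\dots,p_J)$ the required conditions hold at almost every point where the phases involved are defined. Fix such parameters close to the original ones, and keep the times $t_j$. Each corner is the image of $x(0)$ under a composition of flows, which is a local diffeomorphism. So for almost every initial point near $x(0)$ all corners avoid the exceptional null set. The gain depends continuously on the parameters and on the initial point.
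\end{prf}

\subsection{Steering a Wave Packet}
\begin{prop}\label{prop:steer}
Let $E$ be a smooth medium with a nonresonant broken ray of duration $T$ and gain $G$, and let $\eps>0$. For large $\tau$ there are smooth media $E_\tau$ and functions $z_\tau\in C_c^\infty([0,T]\times\Omega;\mathbb C^n)$ such that, as $\tau\to\infty$, we have $E_\tau\to E$ in $\cE$ and
\[
\|z_\tau(0)\|_E\to1,\qquad\limsup\|z_\tau(T)\|_E^2\le e^{-G}+\eps,\qquad\limsup\int_0^T\|P_{E_\tau}z_\tau\|_{L^2}\dd t\le\eps .
\]
\end{prop}
\begin{prf}
\emph{Step 1: Geometry.} Since $v_j\cdot\nabla\phi_j=1$, the segment $S_j=x([t_{j-1},t_j])$ is an embedded arc. Shrink $U_j$ to a flow box of $v_j$ around $S_j$. On $U_j$ choose a smooth $r_j\in\ker(E-A(x,\nabla\phi_j))$ with $r_j^TEr_j=1$. Let $K_j\subset U_j$ be a compact neighborhood of $S_j$. By nonresonance we can choose for each corner an affine function $\ell_j$ with $\ell_j(x_j)=0$, and then a small open ball $O_j$ around $x_j$, such that the following holds.
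\begin{compactenum}[(i)]
\item $\overline O_j\subset K_j\cap K_{j+1}$ and $\overline O_j\cap\overline O_{j+1}=\emptyset$.
\item On $\overline O_j$ we have $v_j\cdot\nabla\ell_j>0$ and $v_{j+1}\cdot\nabla\ell_j>0$. In $\overline O_j\setminus\{x_j\}$ we have $\ell_j<0$ on $S_j$ and $\ell_j>0$ on $S_{j+1}$.
\item For all $\Phi$ in \eqref{eq:Phi}, the matrix $E-A(x,\nabla\Phi)$ is invertible on $\overline O_j\cap K_m$.
\end{compactenum}
The product rule gives $2r_j^TP_Er_j=\dv v_j+g_j$. So for a scalar amplitude $a$,
\begin{equation}\label{eq:X}
r_j^TP_E(ar_j)=X_ja:=\partial_ta+v_j\cdot\nabla a+\tfrac12(\dv v_j+g_j)a .
\end{equation}
We put $X=\operatorname{diag}(X_1,\dots,X_J)$.

\emph{Step 2: A scalar transport problem.} Let $\beta$ be smooth with $\beta=0$ on $(-\infty,-1]$ and $\beta=\pi/2$ on $[1,\infty)$. For small $\eta>0$ put $\beta_j=\beta(\ell_j/\eta)$. With the standard basis $(e_j)$ of $\R^J$ define
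\[
c^j=\cos\beta_j\,e_j+\sin\beta_j\,e_{j+1},\qquad c^j_\perp=-\sin\beta_j\,e_j+\cos\beta_j\,e_{j+1},\qquad H=\sum_{j=1}^{J-1}\chi_j\,c^j_\perp(c^j_\perp)^T,
\]
where $\chi_j\in C_c^\infty(O_j)$ equals one near $x_j$. The matrix $H(x)$ is real, symmetric and tridiagonal, and it does not depend on time.

Choose disjoint closed intervals $I_j\subset(0,T)$ centered at $t_j$ such that $\chi_j=1$ near $x(I_j)$. On the tube $\mathcal N=\{(t,y)\mid0\le t\le T,\ |y-x(t)|<\delta\}$ define a unit vector $c=(c_1,\dots,c_J)$ by
\[
c(t,y)=c^j(y)\quad\text{for }t\in I_j,\qquad c(t,y)=e_j\quad\text{for the remaining }t\in[t_{j-1},t_j].
\]
Fix a small $\delta$. By (ii), for all small $\eta$ the following holds at the points of the second kind and at their limit points in $\mathcal N$: we have $\beta_j=0$ if $y\in O_j$, and $\beta_{j-1}=\pi/2$ if $y\in O_{j-1}$. Together with (i) this shows that $c$ is smooth and that, on $\mathcal N$,
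\begin{equation}\label{eq:dark}
\partial_tc=0,\qquad Hc=0,\qquad Hc^j_\perp=c^j_\perp\quad\text{for }t\in I_j .
\end{equation}
Self-intersections of the curve do not affect this, since the $j$-th term of $H$ only involves the components $j$ and $j+1$. Moreover, $c_j$ vanishes unless $y\in K_j$.

Put $\tilde v=\sum_jc_j^2v_j$ and $\tilde g=\sum_jc_j^2g_j$. For scalar $b$ we get from \eqref{eq:X}
\begin{equation}\label{eq:scalar}
c^TX(bc)=\partial_tb+\tilde v\cdot\nabla b+\tfrac12(\dv\tilde v+\tilde g)b .
\end{equation}
Consider the integral curve of $\tilde v$ that starts at $x(0)$. It follows $v_j$ until, at a time in $I_j$, it reaches the layer $|\ell_j|\le\eta$. By (ii) it crosses the layer in time $O(\eta)$, and then it follows $v_{j+1}$. By induction on $j$ it converges uniformly to $x(t)$ as $\eta\to0$, and the integral of $\tilde g$ along it converges to $G$.

Let $b$ be the real function that makes \eqref{eq:scalar} vanish and has a smooth initial value, supported near $x(0)$, with $\|b(0)\|_{L^2}=1$. Then $\partial_t(b^2)+\dv(b^2\tilde v)=-\tilde gb^2$. We fix $\eta$ small and then the initial support small. In this way $b$ has compact support in $\mathcal N$ and
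\begin{equation}\label{eq:bT}
\|b(T)\|_{L^2}^2\le e^{-G}+\eps .
\end{equation}

\emph{Step 3: The coupled amplitudes.} Let $u=X(bc)$. By construction $u$ is orthogonal to $c$. For $t\in I_j$ it has only the components $j$ and $j+1$, so it is a multiple of $c_\perp^j$. At all other times it is zero. Hence $Hu=u$ by \eqref{eq:dark}, and for every $\gamma>0$
\begin{equation}\label{eq:adiabatic}
(X+i\gamma H)\big(bc+i\gamma^{-1}u\big)=i\gamma^{-1}Xu .
\end{equation}
To remove the diagonal of $H$, solve $v_j\cdot\nabla\psi_j=H_{jj}$ for a real function $\psi_j$ in the flow box $U_j$. Set
\[
a_j=e^{i\gamma\psi_j}\big(bc_j+i\gamma^{-1}u_j\big),\qquad h_j=\gamma H_{j,j+1}e^{i\gamma(\psi_j-\psi_{j+1})}\in C_c^\infty(O_j).
\]
The function $a_j(t,\cdot)$ is supported in $K_j$. With $h_0=h_J=0$, equation \eqref{eq:adiabatic} becomes
\begin{equation}\label{eq:envelope}
X_ja_j+ih_ja_{j+1}+i\bar h_{j-1}a_{j-1}=f_j,\qquad|f_j|=\gamma^{-1}|X_ju_j| .
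\end{equation}
Since $u$ does not depend on $\gamma$, we can fix $\gamma$ so large that $\sum_j\int_0^T\|f_jEr_j\|_{L^2}\dd t\le\eps$.

\emph{Step 4: The gratings.} On $O_j$ the real symmetric matrix
\[
M_j=\frac{r_jr_{j+1}^T+r_{j+1}r_j^T}{|r_j|^2|r_{j+1}|^2+(r_j\cdot r_{j+1})^2}
\]
satisfies $r_j^TM_jr_{j+1}=1$. Define
\[
E_\tau=E-\tau^{-1}V_\tau,\qquad V_\tau=2\sum_{j=1}^{J-1}\re\big(h_je^{i\tau(\phi_j-\phi_{j+1})}\big)M_j .
\]
The difference $E_\tau-E$ has size $O(1/\tau)$ and a bounded Lipschitz constant. Its norm in $\cE$ is thus at most a constant times $\tau^{-1}+\sup_{s>0}\min\{s,\tau^{-1}\}/\omega(s)$. This tends to zero by \eqref{eq:omega}.

Let $z^0=\sum_ja_jr_je^{i\tau(\phi_j-t)}$. In $P_{E_\tau}z^0$ the terms of order $\tau$ cancel by the choice of $r_j$, and the perturbation contributes $iV_\tau z^0+O(1/\tau)$. Therefore
\[
P_{E_\tau}z^0=\sum_jF_je^{i\tau(\phi_j-t)}+\sum_\Phi F_\Phi e^{i\tau(\Phi-t)}+O(1/\tau),
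\]
where
\[
F_j=P_E(a_jr_j)+ih_ja_{j+1}M_jr_{j+1}+i\bar h_{j-1}a_{j-1}M_{j-1}r_{j-1}.
\]
The second sum runs over \eqref{eq:Phi}. Each $F_\Phi$ is smooth, independent of $\tau$ and spatially supported in $O_j\cap K_m$. By \eqref{eq:X} and \eqref{eq:envelope} we have $r_j^TF_j=f_j$. So $F_j-f_jEr_j$ lies in the range of the symmetric matrix $E-A(x,\nabla\phi_j)$, which has constant rank. Using this and (iii), we find smooth compactly supported $q_j$ and $q_\Phi$ with
\[
i\big(E-A(x,\nabla\phi_j)\big)q_j=F_j-f_jEr_j,\qquad i\big(E-A(x,\nabla\Phi)\big)q_\Phi=F_\Phi .
\]
Then
\[
z_\tau=z^0+\tau^{-1}\sum_jq_je^{i\tau(\phi_j-t)}+\tau^{-1}\sum_\Phi q_\Phi e^{i\tau(\Phi-t)}
\]
satisfies $P_{E_\tau}z_\tau=\sum_jf_jEr_je^{i\tau(\phi_j-t)}+O(1/\tau)$ uniformly. At $t=0$ and at $t=T$ only one $a_j$ is nonzero, and its modulus is $|b|$. So $\|z_\tau(t)\|_E\to\|b(t)\|_{L^2}$ at these two times, and \eqref{eq:bT} concludes the proof.
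\end{prf}

\subsection{The Category Argument}\label{sec:baire}
Let $\rho:[0,\infty)\to[0,\infty)$ be locally bounded. We denote by $\cS(\rho)$ the set of all $E\in\cE$ for which every $w_0$ is the initial value of a trajectory with
\[
\|w(t)\|_E\le\rho(t)\|w_0\|_E\qquad\text{for all }t\ge0 .
\]
Treating real and imaginary parts separately gives the same bound for complex data. The set $\cS(\rho)$ is closed, by the weak compactness argument at the end of Section \ref{sec:ext}.

\begin{lem}\label{lem:gain}
Let $E$ be a smooth curved medium in the interior of $\cS(\rho)$. Then every broken ray of duration $T$ and gain $G$ satisfies $e^G\le\rho(T)^2$.
\end{lem}
\begin{prf}
By Lemma \ref{lem:nonres} we may assume that the broken ray is nonresonant. The media $E_\tau$ of Proposition \ref{prop:steer} lie in $\cS(\rho)$ for large $\tau$. Apply \eqref{eq:dual} for $E_\tau$ to $z_\tau$ and to a trajectory that starts at $\overline{z_\tau(0)}$ and obeys the bound. As $\tau\to\infty$ we get
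\[
1\le\rho(T)\big(e^{-G}+\eps\big)^{1/2}+c\,\eps\sup_{[0,T]}\rho,
\]
where $c$ depends only on $E$. Let $\eps\to0$.
\end{prf}

\begin{prop}\label{prop:lower}
Assume \eqref{H} and let $E$ lie in the interior of $\cS(\rho)$. Then
\[
\rho(T)^2\ge e^{-C_0(E)T}\qquad\text{for }0<T<T_*(E).
\]
\end{prop}
\begin{prf}
Since $T_*$ and $C_0$ are continuous, we may assume that $E$ is smooth.

\emph{Case 1: $Z$ has empty interior.} We claim that $\Omega\setminus Z$ contains an influence curve of duration larger than $T$. If $Z=\emptyset$, this is Theorem \ref{thm:geom}. Otherwise fix $x_0\in Z$. For $y\in Z$, no matrix $A(y,\xi)$ is positive definite. By separation there is a positive semidefinite $\Pi_y\ne0$ with $v(y,\Pi_y)=0$. Then $|v(x,\Pi_y)|\le L|x-y|$ with a uniform constant $L>0$.

Start at a point $x\notin Z$ near $x_0$, and let $y$ be a nearest point of the relatively closed set $Z$. Follow $v(\cdot,\Pi_y)$ for the time $L^{-1}\log(3/2)$. The displacement is at most $|x-y|/2$. So the curve avoids $Z$, and its distance to $x_0$ grows at most by the factor $3/2$. If we start close enough to $x_0$, we can repeat this any prescribed number of times. This proves the claim.

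Choose $N$ as in Lemma \ref{lem:generic}, so small that $E+N$ lies in the interior of $\cS(\rho)$ and the reparametrized curve still has duration larger than $T$. By Lemma \ref{lem:track}(a), the medium $E+N$ has a broken ray of duration $T$. Its gain is at least $-C_0(E+N)T$. Apply Lemma \ref{lem:gain} and let $N\to0$.

\emph{Case 2: $Z$ has interior points.} Choose $x_0$ in the interior of $Z$ and $\xi_0\in\R^d$ such that the rank of $A(x_0,\xi_0)$ is as large as possible. The rank is constant nearby. So the kernel of $A(x,\xi)$ has a smooth basis, which we write as the columns of a matrix $W$ with $W^TEW=\Id$. Differentiating $A(x,\xi)W=0$ in $\xi$ gives $W^TA^{(k)}W=0$. Now fix $\xi=\xi_0$. For vector valued $a$ it follows that
\[
W^TP_E(Wa)=\partial_ta+Ya,\qquad Y=W^TP_EW,\qquad Y+Y^T=W^T\cR W\ge-C_0(E)\Id .
\]
Let $a\neq0$ be a smooth solution of $\partial_ta+Ya=0$ supported near $x_0$. Then $\|a(T)\|_{L^2}^2\le e^{C_0(E)T}\|a(0)\|_{L^2}^2$, and $P_E(Wa)=-iA(x,\xi_0)q$ for a smooth $q$ supported near $x_0$. The function $z=(Wa+\tau^{-1}q)e^{i\tau\xi_0\cdot x}$ satisfies $P_Ez=O(1/\tau)$. The claim follows from \eqref{eq:dual} as in Lemma \ref{lem:gain}.
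\end{prf}

We can now finish the proof of Theorem \ref{thm:main}. Consider the countably many functions
\[
\rho=M\mathbf 1_{[0,T)}\quad\text{and}\quad\rho=Me^{-Ct/2},\qquad M\in\mathbb N,\quad T\in\mathbb Q_{>0},\quad C\in\mathbb Q .
\]
The boundary of a closed set is nowhere dense. So a generic $E$ lies in the interior of each of these sets $\cS(\rho)$ that contains it. Fix such an $E$.

Suppose that the system is null controllable in a rational time $T>0$. The trajectories that vanish for $t\ge T$ form a Banach space under the supremum norm, and $w\mapsto w(0)$ maps it onto $L^2(\Omega)^n$. By the open mapping theorem, $E\in\cS(M\mathbf 1_{[0,T)})$ for some $M$. Here $\rho(T)=0$, so Proposition \ref{prop:lower} gives $T\ge T_*(E)$. With Theorem \ref{thm:geom} this proves $T_{\min}(E)=T_*(E)$ and the equivalence of (a) and (b).

Clearly (b) implies (c). If (c) holds, the open mapping theorem gives $E\in\cS(Me^{-Ct/2})$ for some $M$ and some rational $C>C_0(E)$. By Proposition \ref{prop:lower},
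\[
T_*(E)\le\frac{2\log M}{C-C_0(E)}<\infty ,
\]
which is (a).\hfill$\square$

\begin{rem}
Proposition \ref{prop:lower} also restricts what can be done for smooth media. Assume \eqref{H}, and suppose that all smooth media in an $\cE$-neighborhood of $E$ can be stabilized with a common rate $C>C_0(E)$ and a common constant $M$. The controller may depend on the medium. Since $\cS(Me^{-Ct/2})$ is closed, it contains this neighborhood. Hence a Lyapunov potential exists.
\end{rem}

\section{Proof of Theorem \ref{thm:rate}}\label{sec:rate}
Inequality \eqref{eq:pol} can be written as $C+g(x,r)+v(x,r)\cdot\nabla\mu\le0$. The set of triples $(E,x,r)$ with $r\in\Lambda_E(x)$ and $|r|=1$ is closed. So a strict inequality in \eqref{eq:pol} persists for nearby $x$ and nearby $E$.

\subsection{Bounds for Every Medium}
Let $z$ solve \eqref{eq:fat} and vanish outside $\Omega$. Localize $z$ and mollify with kernels supported in interior cones. By Friedrichs' lemma this approximates $z$, in the graph norm of $\sum_k\partial_k(A^{(k)}\,\cdot\,)$, by functions in $C_c^\infty(\Omega)$. Hence every trajectory satisfies $\int w(t)^TEz\dd x=e^{st}\int w(0)^TEz\dd x$. This gives $\Copt\le C_F$.

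For the lower bound we combine compensated compactness with the classical reduction to finitely many modes \cite{Tri}. Let $C<C'<\min\{C_{\Ob},C_F\}$. Choose $\mu\in C^1(\T)$ that satisfies \eqref{eq:pol} strictly on $\Ob$ with the rate $C'$. There is a smooth $\alpha\ge0$ on $\T$, vanishing on $\Ob$, such that
\[
Q=C'E+\cR+A(x,\nabla\mu)-2\alpha E
\]
satisfies $r^TQr\le0$ for all $x\in\T$ and $r\in\Lambda_E(x)$. Let $S(t)$ be the group on $L^2(\T)$ generated by \eqref{eq:sys} with $B+\alpha E$ in place of $B$. In the norm $\|w\|_\mu^2=\int_\T e^\mu w^TEw\dd x$, identity \eqref{eq:energy} gives
\begin{equation}\label{eq:ess}
e^{C'}\|w(1)\|_\mu^2-\|w(0)\|_\mu^2=\int_0^1\!\!\int_\T e^{C't+\mu}w^TQw\dd x\dd t .
\end{equation}

We use Tartar's theorem on compensated compactness with continuous coefficients \cite[Section 1]{Tar}, in the following form. Let $w_l\rightharpoonup0$ in $L^2$ and $\partial_t(Ew_l)+\sum_k\partial_k(A^{(k)}w_l)\to0$ in $H^{-1}_{\mathrm{loc}}$. Let $Q$ be continuous and nonpositive on $\ker(\xi_0E+A(x,\xi))$ for all real $(\xi_0,\xi)\ne0$. Then $\limsup\iint\varphi\,w_l^TQw_l\le0$ for every continuous $\varphi\ge0$ with compact support.

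The theorem applies to $w_l=S(t)w_l(0)$ whenever $w_l(0)\rightharpoonup0$. These functions are bounded in $L^\infty(0,1;L^2)$, so times near $0$ and $1$ contribute little. The upper limit of the right side of \eqref{eq:ess} is therefore at most zero. It follows that the essential norm of $S(1)$ with respect to $\|\cdot\|_\mu$ is at most $e^{-C'/2}$. By \cite[Theorem V.3.1]{EN}, the complexified space splits into two closed invariant subspaces. The first is finite-dimensional and carries the eigenvalues with $\re s\ge-C/2$. On the second the growth bound is less than $-C/2$.

Now add a control force supported in $\T\setminus\Omega$. If the finite-dimensional part were not controllable, the Hautus lemma would give an eigenfunctional $w\mapsto\int w^TEz\dd x$ of the generator, with $\re s\ge-C/2$, that annihilates all such forces. Then $z$ would vanish outside $\Omega$ and solve \eqref{eq:fat}, contrary to $C<C_F$. So a feedback that depends only on the finite-dimensional part moves its eigenvalues into $\re s<-C/2$. By Duhamel's formula, the closed loop satisfies $\|w(t)\|_\mu^2\le Me^{-Ct}\|w(0)\|_\mu^2$. The real part of $w$, restricted to $\Omega$, is a trajectory. This proves (i).

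\subsection{The Upper Bound for Generic Media}
Assume the hypotheses of (ii). Let $E'$ be a smooth, curved and strictly hyperbolic medium in the interior of $\cS(Me^{-Ct/2})$. By Lemmas \ref{lem:track}(b) and \ref{lem:gain}, every solution of $\dot x=v(x,\kappa(t))$ in $\Omega$ with piecewise constant $\kappa=(j,\xi)$ satisfies $\int_0^T(C+g)\dd t\le2\log M$. Lemma \ref{lem:value} with $f=C+g$ gives $C_K(E')\ge C$ for all compact $K\subset\Omega$.

Let $(K_l)$ be a compact exhaustion of $\Omega$. The sets $\mathcal O_{l,C'}=\{E\mid C_{K_l}(E)>C'\}$ with $C'\in\mathbb Q$ are open, so their boundaries are nowhere dense. Let $E$ be a strictly hyperbolic medium that avoids these boundaries and is generic in the sense of Section \ref{sec:baire}. If the system is stabilizable with a rational rate $C$, then by Lemma \ref{lem:generic} the medium $E$ is a limit of media $E'$ as above. For rational $C'<C$ it thus lies in the closure of $\mathcal O_{l,C'}$, and hence in $\mathcal O_{l,C'}$. This proves $\Copt(E)\le C_K(E)$.

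Finally, let the system be subsonic and let $C<\inf_KC_K(E)$, with $K\subset\Omega$ compact. Since $\Omega$ is Lipschitz, there is a smooth inward vector field $Y$ such that $\Psi_\eps(x)=x+\eps Y(x)$ maps $\Ob$ into $\Omega$ for small $\eps>0$. Let $\mu_\eps$ satisfy \eqref{eq:pol} on $\Psi_\eps(\Ob)$. The largest eigenvalue of $E^{-1}A(x,\xi)$ is at least $c|\xi|$ for some $c>0$. Inserting the corresponding eigenvector for $\xi=\nabla\mu_\eps$ into \eqref{eq:pol} bounds $|\nabla\mu_\eps|$ on $\Psi_\eps(\Ob)$, uniformly in $\eps$. By strict hyperbolicity, $v(x,\kappa)$ and $g(x,\kappa)$ are uniformly continuous. Hence $\mu_\eps\circ\Psi_\eps$ satisfies \eqref{eq:pol} on $\Ob$ with a rate $C-o(1)$. So $C_{\Ob}(E)=\inf_KC_K(E)$, and (ii) follows from (i).\hfill$\square$

\section{Application to Hyperbolic Systems}\label{sec:app}
For constant Jacobians, a Lyapunov potential exists if and only if some $A(\xi)$ is definite. In that case a linear function is a potential. Otherwise separation gives a $\Pi$ with $v(\cdot,\Pi)=0$, and there are stationary influence curves. So for constant Jacobians, condition (a) of Theorem \ref{thm:main} is exactly the feasibility of the LMI in \cite{HT}.

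\subsection{Barotropic Euler Equations}
We take the example of \cite{HT} on $\Omega=(0,1)^2$, with flow velocity $(\bar v,0)$, $\bar v>0$, and speed of sound $\bar a>0$. We add a friction coefficient $\sigma\ge0$:
\[
A^{(1)}=\begin{pmatrix}\bar v&\bar a&0\\\bar a&\bar v&0\\0&0&\bar v\end{pmatrix},\qquad
A^{(2)}=\begin{pmatrix}0&0&\bar a\\0&0&0\\\bar a&0&0\end{pmatrix},\qquad
B=\begin{pmatrix}0&0&0\\0&\sigma&0\\0&0&\sigma\end{pmatrix}.
\]
Hypothesis \eqref{H} holds and $Z=\emptyset$. The medium $E=\Id$ is strictly hyperbolic. For $|\xi|=1$ its acoustic eigenvectors $(1,\pm\xi)$ have $v=(\bar v,0)\pm\bar a\xi$ and $g=-\sigma$. The remaining eigenvector $(0,\xi^\perp)$ has $v=(\bar v,0)$ and $g=-2\sigma$.

If $\bar v>\bar a$, then $\mu=-x_1/(\bar v-\bar a)$ is a potential for $E=\Id$, and there are influence curves with velocity $(\bar v-\bar a,0)$. Hence $T_*(\Id)=1/(\bar v-\bar a)$, and every medium is null controllable. If $\bar v\le\bar a$, there is no potential. A generic medium is then not null controllable in any time, and for $\sigma=0$ it is not exponentially stabilizable. With friction we obtain the optimal rate.

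\begin{cor}
Let $0<\bar v<\bar a$. For generic $E\in\cE$ with $\sup|E-\Id|$ small,
\[
\Copt(E)=C_{\Ob}(E)=\sigma\big(1+O(\sup|E-\Id|)\big).
\]
\end{cor}
\begin{prf}
The system is subsonic and $E$ is strictly hyperbolic. Its eigenvectors differ from those above by $O(\sup|E-\Id|)$. The choice $\mu=0$ gives the lower bound for $C_{\Ob}$. For any $\mu$ and at any point, some acoustic eigenvector has $v\cdot\nabla\mu\ge0$. This gives the upper bound.

It remains to show that $C_F=\infty$. The matrix $(A^{(1)})^{-1}A^{(2)}$ has the distinct eigenvalues $i\theta_j$, where $\theta_j\in\{0,\pm\bar a(\bar a^2-\bar v^2)^{-1/2}\}$. In its eigenbasis, a solution of \eqref{eq:fat} satisfies $|(\partial_1+i\theta_j\partial_2)z_j|\le c|z|$. For $\gamma>0$ and real $\theta$, conjugation with $e^{\gamma x_1^2}$ turns $\partial_1+i\theta\partial_2$ into $\partial_1+L$. Here $L=i\theta\partial_2-2\gamma x_1$ is symmetric and $[L,\partial_1]=2\gamma$. This gives the Carleman estimate
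\[
2\gamma\big\|e^{\gamma x_1^2}u\big\|_{L^2}^2\le\big\|e^{\gamma x_1^2}(\partial_1+i\theta\partial_2)u\big\|_{L^2}^2,\qquad u\in C_c^\infty(\R^2).
\]
By mollification it applies to the compactly supported $z_j$. Taking $\gamma$ large gives $z=0$.
\end{prf}

For comparison, the full LMI of \cite{HT} with source term gives, for $E=\Id$, the rate $-\min_\xi\lambda_{\max}(A(\xi)-2B)$. By convexity and symmetry the minimum is attained with $\xi_2=0$, where the eigenvalue equals $\bar v\xi_1-\sigma+(\sigma^2+\bar a^2\xi_1^2)^{1/2}$. The resulting rate is $\sigma\big(1-\sqrt{1-\bar v^2/\bar a^2}\big)$. So the restriction to eigenvectors in \eqref{eq:pol} cannot be dropped.

\subsection{The Lipschitz Threshold}
Theorem \ref{thm:main} fails for $\omega(s)=s$. Let $\Omega$ be the unit disc, $B=0$, and
\[
A^{(1)}=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad A^{(2)}=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
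\]
This system is energy conserving, satisfies \eqref{H}, and has no potential. Under \eqref{eq:omega} a generic medium is therefore not exponentially stabilizable. In contrast, the classical multiplier method shows that every medium close to $\Id$ in the Lipschitz norm is exponentially stabilizable.

Indeed, extend $E$ to $\T$ such that $E\le2\,\Id$ and $E+x\cdot\nabla E\ge\frac12\Id$ on the disc $\Omega'$ of radius two. For $\tau\in\R$ let $\mathcal H=\tau E-i\sum_kA^{(k)}\partial_k$. The skew-symmetric operator $Y=x\cdot\nabla+1$ satisfies $[Y,\mathcal H]=\tau(E+x\cdot\nabla E)-\mathcal H$. For $z\in H_0^1(\Omega')$ we thus have, in $L^2$ norms,
\[
|\tau|\,\|z\|^2\le c\|\mathcal Hz\|\,\|\nabla z\|,\qquad\|\nabla z\|=\Big\|\sum_kA^{(k)}\partial_kz\Big\|\le\|\mathcal Hz\|+2|\tau|\,\|z\| .
\]
Using Poincar\'e's inequality for small $|\tau|$, we get $\|z\|\le c\|\mathcal Hz\|$ uniformly in $\tau$. Now let $i\mathcal Hu+\mathbf 1_{\T\setminus\Omega}u=f$ on $\T$. Pairing with $u$ gives $\|u\|^2_{L^2(\T\setminus\Omega)}\le\|f\|\,\|u\|$. Apply the previous bound to $z=\chi u$, where $\chi\in C_c^\infty(\Omega')$ equals one on $\Omega$. It follows that $\|u\|\le c\|f\|$ uniformly in $\tau$. So the system on $\T$ with damping outside $\Omega$ generates a contraction semigroup whose resolvent is bounded on the imaginary axis. It is exponentially stable by the Gearhart--Pr\"uss theorem \cite[Section V.1]{EN}, and its solutions restrict to trajectories in $\Omega$.

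\section{Summary}
A symmetric hyperbolic system has a bounded Lyapunov potential exactly when its influence curves have bounded duration. Under \eqref{H}, and for generic media in any class $\cE$ below Lipschitz regularity, this condition is necessary and sufficient for null controllability, and the least oscillation of a potential is the minimal control time. For energy conserving systems it also characterizes exponential stabilizability. For generic strictly hyperbolic subsonic systems with $Z=\emptyset$, the optimal decay rate is given by the LMI on eigenvectors of the pencil together with Fattorini's test. We have not determined the optimal rate in the presence of multiple characteristics. It also remains open what happens when the medium may vary only through a few physical parameters.

\appendix
\section{Eigenstructure for Generic Media}\label{sec:appendix}
We prove Lemma \ref{lem:generic}.

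\emph{Curvature.} Fix a point $x$ at which the $A^{(k)}$ span a space of dimension at least two, and regard $E$ as a variable positive definite matrix. On the open set of pairs $(E,\xi)$ where the $j$-th eigenvalue $\lambda$ of $E^{-1}A(\xi)$ is simple and nonzero, $\lambda$ is analytic. We claim that $\nabla_\xi^2\lambda$ does not vanish on any nonempty open subset.

Suppose that it does. Let $A(\xi)r=\lambda Er$ with $r^TEr=1$. Differentiating twice gives
\[
\partial_{\xi_k}^2\lambda=2y_k^TL^{-1}y_k,\qquad y_k=\big(A^{(k)}-\partial_{\xi_k}\lambda\,E\big)r\in r^\perp,\qquad L=\big(\lambda E-A(\xi)\big)\big|_{r^\perp}.
\]
Replace $E$ by $E+N$, with $N$ small, symmetric and $Nr=0$. This leaves $\lambda$, $r$ and $y_k$ unchanged and replaces $L$ by $L+\lambda N$. So $L^{-1}$ ranges over an open set of symmetric maps of $r^\perp$, and we conclude that $y_k=0$. Thus $A^{(k)}r$ is a multiple of $A(\xi)r$.

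For every $r'$ near $r$ there is a symmetric $E'$ near $E$ with $\lambda E'r'=A(\xi)r'$. Hence $A^{(k)}r'$ is a multiple of $A(\xi)r'$ for all these $r'$. This says that the quotient $r'^TA^{(k)}r'/r'^TA(\xi)r'$ has zero gradient near $r$. It is therefore constant, and every $A^{(k)}$ is a multiple of $A(\xi)$. This contradiction proves the claim.

By analyticity, the zero set of $\nabla^2_\xi\lambda$ is null in $(E,\xi)$. Now return to a smooth medium $E(x)$. By \eqref{H} and Fubini's theorem, for almost every small $N$ and almost every $x$, each simple nonzero eigenvalue of $(E(x)+N)^{-1}A(x,\xi)$ has a nonzero Hessian for almost every $\xi$. If an open piece of $\Sigma(x)$ were contained in a hyperplane, then by homogeneity the eigenvalue would be linear on the open cone over this piece. Hence $E+N$ is curved.

\emph{Regular points.} The real symmetric matrices of corank at least two form a finite union of submanifolds of codimension at least three. Let $x(t)$ be the given piecewise smooth curve and let $\xi\in\mathbb Q^d$. Consider the matrices
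\[
N=W+sA(x(t),\xi)-E(x(t)),\qquad\operatorname{corank}W\ge2,\quad s\in\R,\quad t\in[0,T].
\]
They form a null set, since only two parameters have been added. Choose a small $N$ outside these countably many null sets. As $x(t)\notin Z$, for each $t$ there is a rational $\xi$ such that $A(x(t),\xi)$ is invertible. The eigenvalues $\lambda$ of the diagonalizable matrix $(E+N)^{-1}A(x(t),\xi)$ are then nonzero. They are simple, because $E+N-\lambda^{-1}A(x(t),\xi)$ has corank at most one. So $x(t)$ is regular.\hfill$\square$

\begin{thebibliography}{99}
\small
\bibitem{ABR} M.~Avellaneda, C.~Bardos, and J.~Rauch. Contr\^olabilit\'e exacte, homog\'en\'eisation et localisation d'ondes dans un milieu non-homog\`ene. \emph{Asymptotic Anal.}, 5:481--494, 1992.
\bibitem{BLR} C.~Bardos, G.~Lebeau, and J.~Rauch. Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary. \emph{SIAM J. Control Optim.}, 30:1024--1065, 1992.
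\bibitem{BR} C.~Bardos and J.~Rauch. Maximal positive boundary value problems as limits of singular perturbation problems. \emph{Trans. Amer. Math. Soc.}, 270:377--408, 1982.
\bibitem{BC} G.~Bastin and J.-M. Coron. \emph{Stability and Boundary Stabilization of 1-D Hyperbolic Systems}. Birkh\"auser, 2016.
\bibitem{BDL} N.~Burq, B.~Dehman, and J.~Le Rousseau. Measure propagation along a $C^0$-vector field and wave controllability on a rough compact manifold. arXiv:2306.01023.
\bibitem{CZ} C.~Castro and E.~Zuazua. Concentration and lack of observability of waves in highly heterogeneous media. \emph{Arch. Ration. Mech. Anal.}, 164:39--72, 2002.
\bibitem{CDS} F.~Colombini, E.~De Giorgi, and S.~Spagnolo. Sur les \'equations hyperboliques avec des coefficients qui ne d\'ependent que du temps. \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.}, 6:511--559, 1979.
\bibitem{EN} K.-J. Engel and R.~Nagel. \emph{One-Parameter Semigroups for Linear Evolution Equations}. Springer, 2000.
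\bibitem{FZ} F.~Fanelli and E.~Zuazua. Weak observability estimates for 1-D wave equations with rough coefficients. arXiv:1305.0530.
\bibitem{FS} A.~Fathi and A.~Siconolfi. On smooth time functions. \emph{Math. Proc. Cambridge Philos. Soc.}, 152:303--339, 2012.
\bibitem{Fat} H.~O. Fattorini. Some remarks on complete controllability. \emph{SIAM J. Control}, 4:686--694, 1966.
\bibitem{Fri} K.~O. Friedrichs. The identity of weak and strong extensions of differential operators. \emph{Trans. Amer. Math. Soc.}, 55:132--151, 1944.
\bibitem{GG} M.~Ghisi and M.~Gobbino. Residual pathologies. arXiv:1908.09496.
\bibitem{HT} M.~Herty and F.~Thein. Boundary feedback control for hyperbolic systems. \emph{ESAIM Control Optim. Calc. Var.}, 30:71, 2024. arXiv:2303.05598.
\bibitem{HT2} M.~Herty and F.~Thein. On the relation between approaches for boundary feedback control of hyperbolic systems. \emph{Eur. J. Control}, 82:101182, 2025.
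\bibitem{HO} L.~Hu and G.~Olive. Control of 1D first-order linear hyperbolic systems: a brief survey. arXiv:2610.00139.
\bibitem{JMR} J.-L. Joly, G.~M\'etivier, and J.~Rauch. Hyperbolic domains of determinacy and Hamilton--Jacobi equations. \emph{J. Hyperbolic Differ. Equ.}, 2:713--744, 2005.
\bibitem{Kato} T.~Kato. On the adiabatic theorem of quantum mechanics. \emph{J. Phys. Soc. Japan}, 5:435--439, 1950.
\bibitem{Kog} H.~Kogelnik. Coupled wave theory for thick hologram gratings. \emph{Bell Syst. Tech. J.}, 48:2909--2947, 1969.
\bibitem{KS} N.~N. Krasovskii and A.~I. Subbotin. \emph{Game-Theoretical Control Problems}. Springer, 1988.
\bibitem{LLWY} Z.~Li, Q.~L\"u, Y.~Wang, and H.~Yang. Exact controllability for stochastic first-order multi-dimensional hyperbolic systems. arXiv:2601.18270.
\bibitem{Sul} D.~Sullivan. Cycles for the dynamical study of foliated manifolds and complex manifolds. \emph{Invent. Math.}, 36:225--255, 1976.
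\bibitem{Tar} L.~Tartar. H-measures, a new approach for studying homogenisation, oscillations and concentration effects in partial differential equations. \emph{Proc. Roy. Soc. Edinburgh Sect. A}, 115:193--230, 1990.
\bibitem{Tri} R.~Triggiani. On the stabilizability problem in Banach space. \emph{J. Math. Anal. Appl.}, 52:383--403, 1975.
\bibitem{Yang} H.~Yang. Boundary stabilization of multi-dimensional first-order quasilinear hyperbolic systems. arXiv:2610.13577.
\bibitem{YY} H.~Yang and W.-A. Yong. Feedback boundary control of 2-D hyperbolic systems with relaxation. arXiv:2310.09707.
\end{thebibliography}
\end{document}
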